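# WORST-CASE PERSISTENT ERRORS IN BREGMAN PROXIMAL ALGORITHMS: AN EXPONENTIAL OBSTRUCTION ON EVERY LINE-FREE ZONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zaslavski (2010) showed that the Bregman proximal algorithm tolerates sufficiently small nonsummable errors when the domain of the objective lies inside the zone. We prove that, in the worst case, such errors must be exponentially small in the dimension. On every bounded convex zone of dimension at least $c_0\log(1/\delta)$ we construct a convex function for which suitably chosen errors of size $\delta$ carry the algorithm from a minimizer to within $\delta$ of the maximum value and keep it there. The function has range $[0,1]$ and Lipschitz constant $O(\log(1/\delta))$ in the norm defined by the zone. One function works for all kernels that have a surjective gradient and satisfy the usual consistency axiom, and for all step sizes bounded away from zero and infinity. A version holds for unbounded zones containing no line. The entropy on the simplex shows that the order $\log(1/\delta)$ of the dimension is optimal.

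*Mathematics Subject Classification:* 90C25, 65K05, 52A23.
*Key words and phrases:* Bregman distance, computational errors, convex bodies, proximal methods.

## 1. Introduction

Let $S\subset R^n$ be a nonempty open convex set with closure $C$, and let $f:R^n\to R$ be convex. The Bregman proximal algorithm for the problem

$$(P)\qquad \min\{f(x):\ x\in C\}$$

uses a kernel $\psi$ with zone $S$ and the associated distance

$$D(u,x)=\psi(u)-\psi(x)-\langle\nabla\psi(x),u-x\rangle .$$

For $x\in S$ and $\lambda>0$ write

$$f_\lambda(x)=\min\{f(u)+\lambda^{-1}D(u,x):\ u\in S\},$$

and let $T_\lambda x$ be the minimizer. The exact iteration $x^{(k+1)}=T_{\lambda_k}x^{(k)}$ was analyzed by Censor and Zenios [2] and by Chen and Teboulle [3]. Its attraction is that the kernel enforces the constraint.

Inexact versions with summable errors were studied by Eckstein [5] and by Yang and Toh [14], among others. Zaslavski [15] allowed errors that do not tend to zero. He considered sequences in $S$ satisfying one of the following conditions for all $k$:

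$$\|x^{(k+1)}-T_{\lambda_k}x^{(k)}\|\le\delta, \tag{1.1}$$

$$f(x^{(k+1)})+\lambda_k^{-1}D(x^{(k+1)},x^{(k)})\le f_{\lambda_k}(x^{(k)})+\delta. \tag{1.2}$$

For a coercive extended-valued objective with domain inside $S$, he proved that any prescribed accuracy is eventually reached and maintained if $\delta$ is small enough. His compactness argument gives no estimate of $\delta$.

How small must $\delta$ be, and can a good choice of kernel help? The Euclidean method provides a benchmark. Take $\psi=|\cdot|^2/2$ on all of $R^n$, and keep in the subproblem a constraint set of Euclidean diameter at most one. Let $x_*$ be a solution and let $\lambda_k\ge\bar\lambda_0$. Testing (1.2) with $(1-\sqrt\delta)x^{(k)}+\sqrt\delta x_*$ gives, for $\delta\le1$,

$$\limsup_{k\to\infty} f(x^{(k)})-f(x_*)\le\big(1+(2\bar\lambda_0)^{-1}\big)\sqrt\delta$$

in every dimension. We show that no comparable estimate is possible when the kernel enforces the constraint, whatever the shape of the line-free zone.

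Our assumptions on the kernel are as follows.

(A1) $\psi:S\to R$ is differentiable and strictly convex, and $\nabla\psi(S)=R^n$.

(A2) If $x_k,y_k\in S$, $\{x_k\}$ is bounded, $y_k\to y$ and $D(x_k,y_k)\to0$, then $x_k\to y$.

Both are among the assumptions of [15]. Condition (A2) holds whenever $\psi$ is strongly convex on bounded subsets of $S$. Thus the Shannon and von Neumann entropies and the logarithmic barriers of polytopes and balls are covered. We do not require the converse of (A2), which for continuous Legendre kernels on a compact set forces that set to be a polytope [9].

Suppose that $S$ contains no line. To fix the scale, choose an affine function $\chi$ with $\min_C\chi=0$ such that

$$Q=\{x\in C:\ \chi(x)\le1\}$$

is compact. If $S$ is bounded, take $\chi=0$, so that $Q=C$. From now on $\|\cdot\|$, also in (1.1), is the norm with unit ball $Q-Q$. In this norm $Q$ has diameter one. We write $f_*$ and $X_*$ for the optimal value and the solution set of (P).

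**Theorem 1.1.** *There is an absolute constant $c_0$ with the following property. Let $0<\delta<1/2$, let $n\ge c_0\log(1/\delta)$, and suppose that $S$ contains no line. Then there is a convex piecewise affine function $f$, with Lipschitz constant $c_0\log(1/\delta)$ and bounded sublevel sets in $C$, such that*

$$f_*=0,\qquad X_*\cap\operatorname{int}Q\ne\emptyset,\qquad \max_Qf=1,$$

*and the following holds.*

*For every $\psi$ satisfying (A1) and (A2), every positive sequence $\{\lambda_k\}$ with $\sum\lambda_k=\infty$, and every $x^{(0)}\in S$, there is a sequence $\{x^{(k)}\}\subset S$ satisfying (1.1) with $f(x^{(k)})\ge1-\delta$ for all large $k$.*

*If $C$ is bounded and has a centrally symmetric affine image of dimension at least $c_0\log(1/\delta)$, the Lipschitz constant can be taken to be $c_0$.*

**Theorem 1.2.** *The function in Theorem 1.1 can be chosen to have the following property as well. For every $\psi$ satisfying (A1) and (A2), all $0<\bar\lambda_0\le\bar\lambda_1$, every sequence $\{\lambda_k\}\subset[\bar\lambda_0,\bar\lambda_1]$, and every $x^{(0)}\in S$, there is a sequence $\{x^{(k)}\}\subset S$ satisfying (1.2) with $f(x^{(k)})\ge1-\delta$ for all large $k$.*

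The objective is chosen before the kernel and the steps, and the starting point may be an exact solution. For large $n$ one can take $\delta=\exp(-n/c_0)$. The same behavior occurs with objectives whose domain lies inside $S$, as in [15] (Remark 6.1).

The next result shows that the exponential order cannot be improved in a theorem covering all zones and kernels. Here the simplex is considered in its affine hull, and $\|v\|=|v|_1/2$.

**Theorem 1.3.** *There is an absolute constant $c_1$ with the following property. Let $C$ be the probability simplex in $R^n$, $n\ge2$, let $\psi(x)=\sum x_i\log x_i$, $\lambda_k\equiv1$ and $x^{(0)}=(1/n,\dots,1/n)$. Let $f$ be convex and $L$-Lipschitz for $|\cdot|_1$, where $L\ge1$. For $0<\epsilon\le1$ put*

$$\delta_*=16^{-n}n^{-c_1L/\epsilon}.$$

*If (1.1) holds with $\delta\le\delta_*$, or (1.2) holds with $\delta\le\delta_*^2$, then $f(x^{(k)})\le f_*+\epsilon$ for all $k\ge\lceil8\epsilon^{-1}\log n\rceil$.*

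The simplex maps onto the $\ell_1$ ball of dimension $\lfloor n/2\rfloor$. Hence, in the setting of Theorem 1.3 with $L=c_0$ and $\epsilon=1/2$, the number $\log_2(1/\delta)$ of bits of accuracy needed is of exact order $n$.

Theorems 1.1 and 1.2 rest on a geometric result. An *$(\eta,L)$-staircase* in a convex body $Q$ is a sequence of triples $(z_i,s_i,h_i)$, $i=0,\dots,M$, such that:

(S1) $z_i\in Q$, $z_0\in\operatorname{int}Q$ and $\|z_{i+1}-z_i\|\le\eta$;

(S2) $s_i$ is affine, $0\le s_i\le L$ on $Q$, $s_i(z_i)=0$ and $s_0\equiv0$;

(S3) $0=h_0\le\dots\le h_M=1$ and $s_j(z_i)\ge2(h_j-h_i)$ for all $i,j$.

The points $z_i$ are then local maximizers on $Q$ of the convex function $\max_j(h_j-s_j)$. They lead in small steps from its minimum to its maximum.

**Theorem 1.4.** *There is an absolute constant $c_2$ such that, for $0<\eta<1/2$, every convex body of dimension at least $c_2\log(1/\eta)$ has an $(\eta,L)$-staircase with $L=c_2\log(1/\eta)$. If the body has a centrally symmetric affine image of dimension at least $c_2\log(1/\eta)$, one can take $L=c_2$.*

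Several earlier works are close to ours. Chen, Li and So [4] showed that Bregman methods with separable kernels can stay for arbitrarily long times near spurious stationary points on the boundary. We use this stalling mechanism. Our task is to arrange such points in a chain that errors can climb, in the spirit of Whitney's function that is nonconstant on a connected set of critical points [13].

For online mirror descent on the simplex with adversarial losses, Schlisselberg, Sherman, Koren and Mansour [11] proved that the entropy needs errors exponentially small in the product of the step size and the horizon. They also proved that errors polynomially small in the horizon and the dimension suffice for the logarithmic barrier and the Tsallis entropies. By Theorem 1.2, these kernels too need exponentially small errors in the proximal algorithm if the guarantee is to hold for all time, even for one fixed objective. Exponential sensitivity of mirror descent to its initial point is studied in [12].

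Our lower bounds concern worst-case errors of the forms (1.1) and (1.2) over an unlimited time. Under (1.2) the climb from a minimizer takes at least $(1-\delta)/\delta$ steps. We make no claim about random errors, or about modified algorithms that keep the iterates away from the boundary.

Section 2 contains two lemmas on $D$. Theorem 1.4 is prepared in Section 3 and proved in Section 4. Sections 5, 6 and 7 contain the proofs of Theorems 1.1, 1.2 and 1.3.

## 2. Two Lemmas on Bregman Distances

We first recall standard consequences of (A1); see [10, Sections 23–26] and [3]. The conjugate of $\psi$ is finite and differentiable, and its gradient $(\nabla\psi)^{-1}:R^n\to S$ is continuous. The point $T_\lambda x\in S$ exists, is unique, and satisfies

$$\nabla\psi(x)-\nabla\psi(T_\lambda x)\in\lambda\,\partial f(T_\lambda x). \tag{2.1}$$

It follows that

$$f(u)+\lambda^{-1}D(u,x)\ge f_\lambda(x)+\lambda^{-1}D(u,T_\lambda x),\qquad u\in S. \tag{2.2}$$

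Along exact iterates $f$ does not increase, and summing (2.2) gives

$$f(x^{(k)})-f(u)\le\Big(\sum_{i<k}\lambda_i\Big)^{-1}D(u,x^{(0)}),\qquad u\in S. \tag{2.3}$$

**Lemma 2.1.** *For each bounded $Y\subset S$ and each $r>0$ there is $\theta>0$ such that $y\in Y$, $x\in S$ and $\min\{D(x,y),D(y,x)\}\le\theta$ imply $\|x-y\|<r$.*

*Proof.* Neither $D(x,y)$ nor $D(y,x)$ increases when $x$ moves toward $y$ along the segment joining them. So if the lemma fails, there are $y_k\in Y$ and $x_k\in S$ with $\|x_k-y_k\|=r$ for which one of the two distances tends to zero. Pass to convergent subsequences. By (A2) their limits coincide, a contradiction. ∎

For $y\in S$ and an affine function $s$ define

$$U(y,s)=(\nabla\psi)^{-1}(\nabla\psi(y)-\nabla s).$$

**Lemma 2.2.** *Let $s$ be affine and nonnegative on $C$, let $y\in S$, $\lambda>0$ and $x=U(y,\lambda s)$. Then*

$$D(x,y)+D(y,x)\le\lambda s(y), \tag{2.4}$$

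$$f_\lambda(x)\ge\inf_C(f+s)-s(y)+\lambda^{-1}D(y,x). \tag{2.5}$$

*Proof.* Since $\nabla\psi(y)-\nabla\psi(x)=\lambda\nabla s$, for $u\in S$ we have

$$D(u,x)=D(u,y)+D(y,x)+\lambda(s(u)-s(y)).$$

Taking $u=x$ gives (2.4). Dividing by $\lambda$, adding $f(u)$ and minimizing gives (2.5). ∎

## 3. Auxiliary Results for Theorem 1.4

We begin with a case in which a staircase is explicit.

**Example 3.1.** Let $Q=[0,1]^n$, $n\ge3$, and $\eta=1/(2^n-2)$. Let $E_0,\dots,E_{2^n-2}$ be the edges of a Hamiltonian path in the cube. Go from the center to the first vertex with $s=0$ and $h=0$. Then traverse each $E_j$, stopping at distance $\eta$ from its end. On $E_j$ take $h=j\eta$, and let $s$ be twice the $\ell_1$ distance to $E_j$, which is affine on $Q$. This distance is at least $\eta$ on the traversed part of $E_{j-1}$, and at least one on earlier edges and at the center. We obtain an $(\eta,2n)$-staircase.

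A general body need not have edges. We use instead Milman's quotient of subspace theorem [6], in the form for nonsymmetric bodies due to Milman and Pajor [7]. It states that, for an absolute constant $R_0$, every convex body $K\subset R^d$ with barycenter $0$ has a section through $0$ with a linear image lying between $B^{\lfloor d/2\rfloor}$ and $R_0B^{\lfloor d/2\rfloor}$. Here $B^m$ is the Euclidean unit ball of $R^m$.

Throughout Sections 3 and 4, put $\kappa=10^{-4}$.

**Proposition 3.1.** *There is an absolute constant $c>0$ such that, for every convex body $K\subset R^d$ with barycenter $0$ and every natural number $m\le cd$, there are a subspace $F$ and a linear map $A_0:R^d\to R^m$ with*

$$B^m\subset A_0(K\cap F)\subset\sqrt{1+\kappa}\,B^m .$$

*Proof.* The gauge of the image supplied by the theorem just quoted is $1$-Lipschitz, and is at least $1/R_0$ on the unit sphere. For every $\beta>0$, a $1$-Lipschitz function on the unit sphere of $R^k$ oscillates by at most $\beta$ on the unit sphere of some subspace of dimension $\lfloor c(\beta)k\rfloor$, where $c(\beta)>0$ [8, Section 2]. Take $\beta=\kappa/(3R_0)$, restrict to the preimage of such a subspace of dimension $m$, and rescale. ∎

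Fix $\eta\in(0,1/2)$ and put

$$N=\lceil400\kappa^{-1}\eta^{-4}\rceil. \tag{3.1}$$

For some $m=O(\log(1/\eta))$ there are unit vectors $p_0,\dots,p_{N+1}\in R^m$ with $|\langle p_i,p_j\rangle|\le0.01$ for $i\ne j$. Indeed, two independent normalized random sign vectors violate this bound with probability at most $2\exp(-m/20000)$.

Put $d=\lceil m/c\rceil$, and let $Q\subset R^n$ be a convex body with $n\ge d$. Choose a linear map $\Pi$ onto $R^d$. Translate $Q$ so that $0\in\operatorname{int}Q$ and $K=\Pi Q$ has barycenter $0$. By the classical Minkowski–Radon inclusion,

$$-K\subset\gamma K \tag{3.2}$$

with $\gamma=d$. If $Q$ has a centrally symmetric image of dimension at least $d$, use that image as $K$; then $\gamma=1$.

Take $F$ and $A_0$ from Proposition 3.1 and put

$$H=\Pi^{-1}F,\qquad Q_1=Q\cap H,\qquad A=A_0\Pi .$$

Then $B^m\subset AQ_1\subset\sqrt{1+\kappa}\,B^m$. Let $p(t)$, $0\le t\le N+1$, be the piecewise linear path with $p(j)=p_j$. Note that $0.7\le|p(t)|\le1$. Define

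$$\varphi(t)=\max_{u\in Q_1}\langle p(t),Au\rangle,\qquad G(t,u)=\varphi(t)-\langle p(t),Au\rangle .$$

We have $0.7\le\varphi\le1.01$. The function $G$ is continuous, affine in $u$, convex in $t$ on each interval $[j,j+1]$, and nonnegative for $u\in Q_1$.

**Lemma 3.1.** *If $u\in Q_1$, $G(t',u)\le\kappa$ and $|t-t'|\ge1/4$, then $G(t,u)\ge4\kappa$.*

*Proof.* Put $q=p(t)/|p(t)|$ and $q'=p(t')/|p(t')|$. Let $\alpha,\alpha'$ be the vectors of interpolation weights that express $p(t),p(t')$ through the $p_j$. Considering equal, adjacent and disjoint unit intervals, we see that

$$|\alpha-\alpha'|_1\ge\min\{|t-t'|,1\}\ge1/4.$$

Put $\beta=\alpha/|p(t)|$ and $\beta'=\alpha'/|p(t')|$. Their $\ell_1$ norms are at least one, so $|\alpha-\alpha'|_1\le2|\beta-\beta'|_1$. At most four of the $p_j$ are involved, and the eigenvalues of their Gram matrix are at least $0.97$. Hence $|\beta-\beta'|_1\le2|q-q'|/\sqrt{0.97}$, and so $|q-q'|\ge0.06$.

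Since $|Au|^2\le1+\kappa$ and $\varphi(t)\ge|p(t)|$,

$$|q-Au|^2\le\kappa+2(1-\langle q,Au\rangle)\le\kappa+3G(t,u).$$

The same estimate at $t'$ gives $|q'-Au|\le0.02$. Thus $|q-Au|\ge0.04$, and $16\kappa\le\kappa+3G(t,u)$. ∎

Lemma 3.1 separates distant parameters. It says nothing at the scale $\eta$, where the boundary of $Q$ is arbitrary. The next lemma provides, in each unit interval, one place at which nearby parameters are separated as well.

**Lemma 3.2.** *For $j=0,\dots,N$ there are $\tau_j\in[j+0.4,j+0.6]$, $\omega_j\in(\tau_j-1/4,\tau_j)$ and $v_j\in Q_1$ such that*

$$G(\tau_j,v_j)=0,\qquad G(\omega_j,v_j)=\kappa\eta,$$

*and the following holds. If $u\in Q_1$ and $G(t',u)\le(1-\eta)\kappa\eta$ for some $t'\in[j,\omega_j]$, then*

$$G(t,u)\ge2\kappa/N\quad\text{for all }t\in[\tau_j,j+1].$$

*Proof.* Let $\tau_j$ maximize $\varphi(t)-50(t-j-1/2)^2$ on $[j,j+1]$. The bounds on $\varphi$ give $|\tau_j-j-1/2|\le0.1$. Choose $v_j\in Q_1$ with $G(\tau_j,v_j)=0$.

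On $[j,j+1]$, the function $G(t,v_j)-50(t-\tau_j)^2$ differs from the maximized function by an affine one. Hence $G(t,v_j)\le b(t-\tau_j)+50(t-\tau_j)^2$ for some $b$. Nonnegativity on both sides of $\tau_j$ forces $b=0$. Therefore

$$G(t,v_j)\le50(t-\tau_j)^2,\qquad t\in[j,j+1]. \tag{3.3}$$

By Lemma 3.1, $G(\tau_j-1/4,v_j)\ge4\kappa$, so $\omega_j$ exists by continuity. By convexity, $G(t',v_j)\ge\kappa\eta$ for all $t'\in[j,\omega_j]$.

Let $u,t'$ be as in the statement. The function $a(t)=G(t,u)-G(t,v_j)$ is affine on $[j,j+1]$, with $a(t')\le-\kappa\eta^2$ and $a(\tau_j)\ge0$. Its slope is therefore at least $\kappa\eta^2$. For $r=\kappa\eta^2/100$, inequality (3.3) gives

$$0\le G(\tau_j-r,u)\le50r^2+a(\tau_j)-\kappa\eta^2r .$$

Thus $a(\tau_j)\ge\kappa^2\eta^4/200\ge2\kappa/N$, by (3.1). Finally, $G(t,u)\ge a(t)\ge a(\tau_j)$ for $t\in[\tau_j,j+1]$. ∎

## 4. Proof of Theorem 1.4

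In the setting of Section 3 we construct a $(3\eta,\,2(1+\gamma)/\kappa)$-staircase. Replacing $\eta$ by $\eta/3$ then gives the theorem.

*Step 1. The points.* We arrange the points in levels $j=0,\dots,N$. Each point of level $j$ receives the height $j/N$ and a parameter $t$.

Let $j<N$. The set

$$\Gamma_j=\{(t,u)\in[\tau_j,\omega_{j+1}]\times Q_1:\ G(t,u)=0\}$$

is compact and has nonempty convex fibers over an interval, so it is connected. Hence it contains a finite chain from $(\tau_j,v_j)$ to some $(\omega_{j+1},w)$ whose consecutive second components are at distance at most $\eta$. These second components, with their parameters, are the points *of the first kind* of level $j$.

The point $w$ may be far from $v_{j+1}$. To bridge the gap, let $\theta$ run through a partition of $[0,1-\eta]$ of mesh at most $\eta$. Put $w_\theta=(1-\theta)w+\theta v_{j+1}$, and let $z$ minimize

$$G(\omega_{j+1},u)+\kappa\|u-w_\theta\|,\qquad u\in Q_1. \tag{4.1}$$

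This is a perturbation of Brøndsted–Rockafellar type [1]. Comparison with $u=w_\theta$, where (4.1) equals $\theta\kappa\eta$, gives

$$G(\omega_{j+1},z)\le(1-\eta)\kappa\eta,\qquad\|z-w_\theta\|\le\eta .$$

Append these points to level $j$, with parameter $\omega_{j+1}$, and call them points *of the second kind*. The last one is within $2\eta$ of $v_{j+1}$, the first point of the next level. Level $N$ consists of the single point $v_N$, of the first kind, with parameter $\tau_N$.

Consecutive points of the whole list are at distance at most $3\eta$. Every point $z$ lies in $Q_1$ and satisfies, with its parameter $t$,

$$G(t,z)\le(1-\eta)\kappa\eta. \tag{4.2}$$

*Step 2. The affine functions.* A point $z$ with parameter $t$ minimizes either $G(t,\cdot)$ or (4.1) over $Q\cap H$. Since $H$ meets $\operatorname{int}Q$, the optimality conditions give linear functionals $\mu$ and $\ell$ such that

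$$s(u):=\kappa^{-1}\big[G(t,u)-G(t,z)+\mu(u)+\ell(u-z)\big]\ge0,\qquad u\in Q. \tag{4.3}$$

Here $\mu$ vanishes on $H$, the dual norm of $\ell$ is at most $\kappa$, and $\ell=0$ for points of the first kind. Assign $s$ to $z$. Clearly $s(z)=0$.

The affine function $g=G(t,\cdot)+\mu+\kappa$ satisfies $g\ge\kappa s\ge0$ on $Q$, and $g(0)\le2$. It factors through $\Pi$, because $\ker\Pi\subset H$. By (3.2), an affine function that is nonnegative on $K$ is bounded there by $1+\gamma$ times its value at $0$. Thus $s\le2(1+\gamma)/\kappa$ on $Q$.

By (4.2) and (4.3) we also have

$$u\in Q_1,\quad G(t,u)\ge4\kappa\quad\Longrightarrow\quad s(u)\ge2. \tag{4.4}$$

In particular, $s(0)\ge2$.

*Step 3. Property (S3).* Let $s$ belong to a point $z$ of level $j$ with parameter $t$. Let $z'$ be a point of level $i$ with parameter $t'$. We must show that $s(z')\ge2(j-i)/N$. This is clear if $i\ge j$, so assume $i<j$. Then

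$$t'\le\omega_{i+1}\le\omega_j<\tau_j\le t.$$

If $t-t'\ge1/4$, then (4.2), Lemma 3.1 and (4.4) give $s(z')\ge2$.

Otherwise $t$ and $t'$ both lie in $(j,j+1)$. This forces $i=j-1$, and $z$ must be of the first kind. By (4.2) and Lemma 3.2,

$$s(z')=\kappa^{-1}G(t,z')\ge2/N.$$

Finally, put at the beginning of the list a fine partition of the segment from $0$ to $v_0$, with height $0$ and affine function $0$. The inequalities (S3) hold at both ends of this segment, and hence along it. This completes the proof. ∎

## 5. Proof of Theorem 1.1

Put $\eta=c_3\delta^4$ and $L=2c_2\log(1/\eta)$, or $L=2c_2$ in the symmetric case. We may assume $L\ge1$. Choose the absolute constant $c_3>0$ so small that, for all $\delta\in(0,1/2)$,

$$(L+13)\sqrt{L\eta}\le\delta/2. \tag{5.1}$$

In particular, $3\eta\le\delta$ and $L\eta\le\delta$. Take $c_0$ so large that $L$ obeys the bound claimed in the theorem and Theorem 1.4 applies in dimension $n-1$ (and to the symmetric image, if there is one).

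We need an $(\eta,L)$-staircase in $Q$ such that

$$s_i\ge0\ \text{on }C,\qquad\chi(z_i)<1,\qquad i=0,\dots,M. \tag{5.2}$$

If $C$ is bounded, Theorem 1.4 provides one.

If $C$ is unbounded, take an $(\eta,L/2)$-staircase in the section $Q'=C\cap\{\chi=1/2\}$. The hyperplane meets $S$. So, by adding a Lagrange multiple of $\chi-1/2$, each $s_i$ extends to an affine function that is nonnegative on $C$. For $u\in Q$, choose $v\in Q$ with $\chi(v)=0$ if $\chi(u)\ge1/2$, and with $\chi(v)=1$ otherwise. Then $\alpha u+(1-\alpha)v\in Q'$ for some $\alpha\in[1/2,1]$, which gives $s_i(u)\le L$. Property (S1) persists because $Q'-Q'\subset Q-Q$ and the relative interior of $Q'$ lies in $\operatorname{int}Q$.

Define

$$f=\max\Big\{\chi-1,\ \max_{0\le i\le M}(h_i-s_i)\Big\}. \tag{5.3}$$

The Lipschitz constant of an affine function equals its oscillation on $Q$, so $f$ is $L$-Lipschitz. If $v\in C$ and $\chi(v)=0$, then

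$$C\cap\{\chi\le\alpha\}\subset v+\alpha(Q-v),\qquad\alpha\ge1. \tag{5.4}$$

Hence the sublevel sets of $f$ in $C$ are bounded. By (S2) and (S3), $f\ge0$ everywhere, $f\le1$ on $Q$, and $f(z_i)=h_i$. In particular, $z_0\in X_*\cap\operatorname{int}Q$ and $f(z_M)=1$.

Let $\psi$ satisfy (A1) and (A2). We claim the following.

(P1) For each $i$ and each $\lambda>0$ there is $x=x(i,\lambda)\in S$ such that $\|x-z_i\|\le\eta$ and $\|T_\lambda x-z_i\|\le\eta$.

Let $y\in S$ tend to $z_i$, and put $x=U(y,\lambda s_i)$. Since $s_i(y)\to0$, (2.4) and Lemma 2.1 give $x\to z_i$. As $f+s_i\ge h_i$, inequality (2.2) with $u=y$ and inequality (2.5) give

$$\lambda^{-1}D(y,T_\lambda x)\le f(y)-h_i+s_i(y)\to0 .$$

By Lemma 2.1, $T_\lambda x\to z_i$. This proves (P1).

We now build the sequence in three stages. First take exact steps from $x^{(0)}$. By (2.3) with $u=z_0$, the values of $f$ tend to $0$. Since the sublevel sets are bounded, some $T_{\lambda_k}x^{(k)}$ lies within $\delta/2$ of a point $x_*\in X_*$.

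The segment from $x_*$ to $z_0$, except possibly for $x_*$ itself, lies in $X_*\cap S$. Its points are fixed by every $T_\lambda$. In the second stage, move along it in steps of length at most $\delta/2$. This respects (1.1) and reaches $x^{(k_0)}=z_0$ for some $k_0$.

Finally, put

$$x^{(k_0+i)}=x(\min\{i,M\},\lambda_{k_0+i}),\qquad i\ge1.$$

By (P1) and (S1), all further errors are at most $3\eta\le\delta$. For $k\ge k_0+M$ we have $f(x^{(k)})\ge1-L\eta\ge1-\delta$. ∎

**Remark 5.1.** The same function defeats mirror descent started at $z_0$. Here $T_\lambda x$ in (1.1) is replaced by $(\nabla\psi)^{-1}(\nabla\psi(x)-\lambda g)$ with an arbitrary $g\in\partial f(x)$.

Indeed, by (S3) and (5.2), near $z_i$ we have $f=h_i-\min_{j\in J}s_j$, where $J=\{j:\ h_j=h_i,\ s_j(z_i)=0\}$. Put $s=\sum_{j\in J}s_j$ and $x=U(y,\lambda s)$, and let $y\to z_i$. Then $x\to z_i$, so eventually $g=-\nabla s'$ for a convex combination $s'$ of these $s_j$. The mirror step equals $U(y,\lambda(s-s'))$, and $0\le s-s'\le s$ on $C$. By (2.4) it tends to $z_i$, uniformly in $g$. Thus (P1) holds, and the third stage above applies.

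## 6. Proof of Theorem 1.2

We keep the notation of Section 5. A short step can have a large Bregman length, so we first replace the staircase by a continuous path.

Interpolate $z_i,s_i,h_i$ linearly to obtain $z(t),s_t,h(t)$ for $t\in[0,M]$. Put $r=\sqrt{L\eta}\le1$. Then $s_t\ge0$ on $C$, and

$$f+s_t\ge h(t),\qquad f(z(t))\le h(t),\qquad s_t(z(t))\le r^2. \tag{6.1}$$

Choose a norm $\nu$ with $\|\cdot\|\le\nu\le2\|\cdot\|$ whose square is differentiable and strictly convex. Let $\hat z(t)$ be the unique minimizer of $s_t(u)+\nu(u-z(t))^2$ over $C$. It depends continuously on $t$. Comparison with $u=z(t)$ gives

$$s_t(\hat z(t))\le r^2,\qquad\nu(\hat z(t)-z(t))\le r .$$

Let $\ell_t$ be the derivative of $\nu^2$ at $\hat z(t)-z(t)$. Then $|\ell_t(v)|\le4r\|v\|$ for all $v$. By optimality, the affine function

$$\hat s_t(u)=s_t(u)-s_t(\hat z(t))+\ell_t(u-\hat z(t))$$

is nonnegative on $C$. It vanishes at $\hat z(t)$ and depends continuously on $t$. Moreover, $\hat z(0)=z_0$, $\hat s_0\equiv0$ and $\hat z(M)=z_M$.

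We claim that $f(u)+\hat s_t(u)\ge h(t)-13r$ for $u\in C$. This is clear if $f(u)\ge1$. Otherwise $\chi(u)<2$, so (5.4) gives $\|u-\hat z(t)\|\le2+r\le3$, and the claim follows from (6.1). Since $f(\hat z(t))\le h(t)+Lr$, inequality (5.1) yields

$$\inf_C(f+\hat s_t)\ge f(\hat z(t))-\delta/2. \tag{6.2}$$

For $\theta\in(0,1)$ put

$$y(t)=(1-\theta)\hat z(t)+\theta z_0,\qquad x(t)=U(y(t),\bar\lambda_1\hat s_t).$$

Then $x(\cdot)$ is a continuous path in $S$ with $x(0)=z_0$. As $\theta\to0$, we have $\hat s_t(y(t))=\theta\hat s_t(z_0)\to0$ uniformly in $t$. By (2.4) and Lemma 2.1, $x(t)\to\hat z(t)$ uniformly.

For $\lambda\le\bar\lambda_1$ we have $f_\lambda\ge f_{\bar\lambda_1}$. By (2.5) and (6.2), we can therefore fix $\theta$ so that $f(x(M))\ge1-\delta$ and every point $x$ of the path satisfies

$$f(x)\le f_\lambda(x)+3\delta/4,\qquad0<\lambda\le\bar\lambda_1. \tag{6.3}$$

Take exact steps from $x^{(0)}$ until $f(x^{(k)})\le\delta/2$, which happens by (2.3). On the segment from this iterate to $z_0$ we have $f\le\delta/2$ and $f_\lambda\ge0$, so (6.3) holds there too.

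This segment followed by $x(\cdot)$ is a continuous path in a compact subset of $S$. By uniform continuity, it has a finite partition whose consecutive points $x,x'$ satisfy

$$f(x')+\bar\lambda_0^{-1}D(x',x)\le f(x)+\delta/4 .$$

Use the partition points as the next iterates, and then stay at $x(M)$ forever. By (6.3), every step satisfies (1.2). ∎

**Remark 6.1.** For constant steps, the sequences constructed in Sections 5 and 6 pass through $z_0$ and are eventually constant. Add to $f$ the indicator function of the convex hull of the finitely many points $x^{(k)}$ and $T_\lambda x^{(k)}$. This changes none of $T_\lambda x^{(k)}$, $f_\lambda(x^{(k)})$ and $f_*$. The new objective, which now depends on the kernel, the step and the starting point, has a compact domain inside $S$. So the restriction on the domain imposed in [15] does not remove the obstruction.

## 7. Proof of Theorem 1.3

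Write $y^{(k+1)}=T_1x^{(k)}$ and $\Delta=2\delta_*$. In both cases

$$|x^{(k)}-y^{(k)}|_1\le\Delta,\qquad k\ge1.$$

Under (1.2) this follows from (2.2) and Pinsker's inequality $D(x,y)\ge|x-y|_1^2/2$. Put

$$k_1=\lceil8\epsilon^{-1}\log n\rceil,\qquad\xi=\epsilon/(8L),\qquad\theta=(L\Delta)^{1/4}.$$

If $c_1$ is large enough, then

$$\Delta\le\xi n^{-1}\exp(-3Lk_1),\qquad\theta\le\frac{\epsilon}{2^{n+5}Ln}. \tag{7.1}$$

Let $y=T_1x$ and $g_i=\log(x_i/y_i)$. By (2.1), $g$ differs by a constant vector from a subgradient of $f$ at $y$. Since $x$ and $y$ both have sum one, $\min g_i\le0\le\max g_i$. Hence

$$|g_i|\le2L,\qquad f(u)\ge f(y)+\langle g,u-y\rangle\quad(u\in C). \tag{7.2}$$

*Step 1. A low value is reached.* By (7.1), (7.2) and induction, for $1\le k\le k_1$ and all $i$,

$$x_i^{(k)}\ge n^{-1}\exp(-3Lk),\qquad|x_i^{(k)}/y_i^{(k)}-1|\le\xi .$$

Let $x_*\in X_*$. Then $D(x_*,x^{(k)})\le D(x_*,y^{(k)})+2\xi$. For the entropy, (2.2) extends by continuity to $u=x_*$, and so

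$$f(y^{(k)})-f_*\le D(x_*,x^{(k-1)})-D(x_*,x^{(k)})+2\xi .$$

Sum these inequalities and use $D(x_*,x^{(0)})\le\log n$. For some $k\le k_1$ we obtain

$$f(x^{(k)})-f_*\le\epsilon/8+2\xi+L\Delta\le\epsilon/2. \tag{7.3}$$

*Step 2. Some level cannot be crossed.* Let $V$ be the set of minimum values of $f$ on the nonempty faces of $C$. It has fewer than $2^n$ elements. Hence there is $b\in[f_*+\epsilon/2,f_*+\epsilon]$ with

$$\operatorname{dist}(b,V)\ge2^{-n-2}\epsilon. \tag{7.4}$$

Suppose that $f(x^{(k)})\le b<f(x^{(k+1)})$ for some $k$. Write $x=x^{(k)}$ and $y=y^{(k+1)}$. Then $b-\theta^4\le f(y)\le f(x)\le b$. By (7.2) and Pinsker's inequality,

$$|x-y|_1^2\le D(x,y)+D(y,x)=\langle g,x-y\rangle\le\theta^4 .$$

The set $I=\{i:\ y_i\ge\theta\}$ is nonempty. For $i\in I$ we have $|x_i/y_i-1|\le\theta$, so $|g_i|\le2\theta$. By (7.2), every $u\in C$ supported in $I$ satisfies

$$f(u)\ge f(y)-4\theta-2Ln\theta\ge f(y)-4Ln\theta .$$

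On the other hand, the normalized restriction of $y$ to $I$ is within $2n\theta$ of $y$ in $|\cdot|_1$. Thus the minimum of $f$ on this face is within $4Ln\theta$ of $f(y)$. By (7.1),

$$\operatorname{dist}(b,V)\le5Ln\theta<2^{-n-2}\epsilon,$$

which contradicts (7.4).

Therefore $f(x^{(k)})\le b$ implies $f(x^{(k+1)})\le b$. Together with (7.3), this proves the theorem. ∎
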